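\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\CGr}[1]{\overline{\mathsf{#1}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Next}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\last}{end}
\DeclareMathOperator{\depth}{depth}

\begin{document}

\title{A Non-Backtracking Refinement of the Second-Eigenvalue Bounds on the
Lov\'{a}sz $\theta$-Function of Large Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
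\maketitle

\begin{abstract}
Let $\Gr{G}$ be a $d$-regular graph of order $n$, with $d \geq 3$, whose
second-largest eigenvalue is at most $\lambda \in [2\sqrt{d-1},d)$. For fixed $d$
and $n \to \infty$, Sason's bounds on the Lov\'{a}sz $\theta$-function state that
$\theta(\CGr{G})$ and $n/\theta(\Gr{G})$ are at most $1+\lambda+o(1)$. This paper
shows that $1+\lambda$ can be replaced by the strictly smaller quantity
$\min\{\zeta+33, \, 1+\sqrt{\zeta^2+\zeta+d}\}$, where $\zeta$ is the larger
solution of $\zeta+(d-1)/\zeta=\lambda$. Nothing is assumed about short cycles or
the smallest eigenvalue. Up to a factor $1+\varepsilon$, the new bounds hold as soon
as $n$ exceeds a threshold that is quasi-polynomial in $d$ for fixed $\varepsilon$.
For large Ramanujan graphs, the bound $1+2\sqrt{d-1}$ on $\theta(\CGr{G})$ is thereby
reduced by a factor that tends to two as $d$ grows. The limiting bound on
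$\theta(\CGr{G})$ is optimal up to an absolute additive constant for all $d$ and
$\lambda$ as above. The limiting bound on $\theta(\Gr{G})/n$ is optimal up to a factor
$1+o(1)$ when $\lambda=c\sqrt{d}$, with $c>2$ fixed and $d \to \infty$.
\end{abstract}

\section{Introduction}
\label{section: introduction}

Lov\'{a}sz \cite{Lovasz79} introduced the $\theta$-function in order to bound the
Shannon capacity of a graph \cite{Shannon56}. The function also bounds independence,
clique, and chromatic numbers, so it is useful to know what a few eigenvalues
reveal about it. For regular graphs, Lov\'{a}sz gave bounds in terms of the smallest
eigenvalue, and Sason \cite[Proposition~1]{Sason23} supplied bounds in the opposite
direction in terms of the second-largest eigenvalue. The latter state that if
$\Gr{G}$ is $d$-regular of order $n$, and is neither complete nor empty, then
\begin{equation}
\label{eq: Sason}
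\theta(\Gr{G}) \geq \frac{n-d+\lambda_2(\Gr{G})}{1+\lambda_2(\Gr{G})},
\qquad
\theta(\CGr{G}) \leq \frac{n\bigl(1+\lambda_2(\Gr{G})\bigr)}{n-d+\lambda_2(\Gr{G})},
\end{equation}
with equalities for strongly regular graphs. These bounds were developed further in
\cite{Sason24}, and they are used in the same form in the recent work
\cite{KrupnikSB26}. One of their applications in \cite{Sason23} concerns Ramanujan
graphs of fixed degree and growing order, for which they give
$\theta(\CGr{G}) \leq 1+2\sqrt{d-1}+o(1)$.

Better bounds are known when more information is available. Coutinho and Higino
\cite{CoutinhoH26} proved a strong form of Hoffman's bound for the $\theta$-function,
which refines the first inequality in \eqref{eq: Sason} by using further eigenvalues.
For graphs of large girth, Banks, Kleinberg and Moore \cite{BanksKM19} showed that
$\theta(\CGr{G})$ is at most about $1+d/(2\sqrt{d-1})$, and Banks and Trevisan
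\cite{BanksT19} obtained an analogue for the vector chromatic number of irregular graphs.

The closest precedent for the present work concerns the clique number, which is a lower
bound on $\theta(\CGr{G})$. Kahale \cite{Kahale95} proved that small induced subgraphs
of Ramanujan graphs have average degree at most about $1+\sqrt{d-1}$, whereas the
classical estimate is $2\sqrt{d-1}$; see also \cite{HsiehMMP23}. Cliques in large Ramanujan
graphs thus have at most about $2+\sqrt{d-1}$ vertices. This does not by itself bound
$\theta(\CGr{G})$, which is not controlled by the density of small subgraphs. Indeed, in a
non-bipartite Ramanujan graph of large girth all small subgraphs are forests, while
$\theta(\CGr{G})>\frac12\sqrt{d}$.

This paper shows that a bound of Kahale's type nevertheless holds for the
$\theta$-function. For $d \geq 3$ and $2\sqrt{d-1} \leq \lambda \leq d$, let
\begin{align}
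\label{eq: zeta}
\zeta=\zeta_d(\lambda) &\triangleq \tfrac12\Bigl(\lambda+\sqrt{\lambda^2-4(d-1)}\Bigr), \\
\label{eq: Phi}
\Phi_d(\lambda) &\triangleq \min\Bigl\{\zeta+33, \; 1+\sqrt{\zeta^2+\zeta+d}\Bigr\}.
\end{align}
Thus $\lambda=\zeta+(d-1)/\zeta$ and $\sqrt{d-1} \leq \zeta \leq d-1$. The contributions are the
following.
\begin{enumerate}[(1)]
\item If $\lambda_2(\Gr{G}) \leq \lambda$, and $n$ exceeds an explicit threshold
depending on $d$ and $\varepsilon$, then both $\theta(\CGr{G})$ and $n/\theta(\Gr{G})$ are at
most $(1+\varepsilon)\Phi_d(\lambda)$. The bound on $\theta(\Gr{G})$ also tolerates $o(n)$
eigenvalues above $\lambda$ when $d$ is fixed (Proposition~\ref{prop: main}).
\item For fixed $d$, $\lambda<d$ and $n \to \infty$, this strictly improves both
inequalities in \eqref{eq: Sason}, and it determines the largest possible limit of
$\theta(\CGr{G})$ up to an absolute additive constant
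(Corollary~\ref{cor: extremal}(a)).
\item For $\lambda=c\sqrt{d}$ with $c>2$ fixed, the smallest possible limit of
$\theta(\Gr{G})/n$ is determined asymptotically as $d \to \infty$
(Corollary~\ref{cor: extremal}(b)).
\end{enumerate}

Section~\ref{section: preliminaries} fixes notation and lists the known results that
are used. Section~\ref{section: results} states the new results and compares them with
earlier bounds. The proofs are collected in Section~\ref{section: proofs}.

\section{Preliminaries}
\label{section: preliminaries}

Graphs are simple and undirected, and they are finite unless stated otherwise.
Adjacency is written $u \sim v$. The complement of $\Gr{G}$ is $\CGr{G}$, the subgraph
induced on a set $\mathcal{U}$ is $\Gr{G}[\mathcal{U}]$, and $\Gr{K}_k$ is the complete
graph of order $k$. The adjacency matrix is $\A$, with eigenvalues
$\lambda_1(\Gr{G}) \geq \ldots \geq \lambda_n(\Gr{G})$. Throughout, $d \geq 3$ and
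\[
q \triangleq d-1.
\]
The ball $\mathcal{B}(o,L)$ of radius $L$ about a vertex $o$ of a $d$-regular graph has
at most $d^{L+1}$ vertices. Matrices act on the real space $\ell^2$ over the vertex set, and
$\|\cdot\|$ denotes the $\ell^2$ norm and the operator norm. The symbol $\preceq$ refers
to the semidefinite order, whereas $\leq$ between matrices or vectors is entrywise.

A walk $\pi=(v_0,\ldots,v_j)$ has length $|\pi|=j \geq 0$ and last vertex
$\last(\pi)=v_j$. It is {\em non-backtracking} if $v_{i+2} \neq v_i$ for all $i$. For such a
walk, $\Next(\pi)$ is the set of vertices $b$ for which $\pi b=(v_0,\ldots,v_j,b)$ is a
non-backtracking walk. Let $\A_j(u,v)$ be the number of non-backtracking walks of length $j$
from $u$ to $v$. In a $d$-regular graph,
\begin{equation}
\label{eq: recurrence}
\A_0=\I, \quad \A_1=\A, \quad \A_2=\A^2-d\,\I, \quad
\A_{j+1}=\A\A_j-q\A_{j-1} \quad (j \geq 2).
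\end{equation}

The following properties of the $\theta$-function are needed; see \cite{Lovasz79}.
\begin{enumerate}[(a)]
\item By \cite[Theorem~4]{Lovasz79},
\begin{equation}
\label{eq: SDP}
\theta(\CGr{G})-1=\max\bigl\{\tr(\Z\A): \; \Z \succeq 0, \; \tr\Z=1, \;
\Z(u,v)=0 \text{ if } u \neq v \text{ and } u \not\sim v\bigr\}.
\end{equation}
\item By \cite[Corollary~2]{Lovasz79}, every graph of order $n$ satisfies
\begin{equation}
\label{eq: product}
\theta(\Gr{G})\,\theta(\CGr{G}) \geq n.
\end{equation}
\item If $\Gr{G}$ contains $\Gr{K}_k$, then $\theta(\CGr{G}) \geq k$. If its vertex set is a
union of $m$ cliques, then $\theta(\Gr{G}) \leq m$. Passing to an induced subgraph does not
increase $\theta$.
\end{enumerate}

Three elementary spectral tools are used.
\begin{enumerate}[(a)]
\item {\em Schur test.} If $\M$ is symmetric with nonnegative entries, and $\M y \leq cy$ for a
positive function $y$, then $\|\M\| \leq c$. In particular, $\|\A\| \leq 2\sqrt{q}$ for a
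forest with degrees at most $d$.
\item If $\Gr{G}$ is $d$-regular of order $n$, and
$\lambda \geq \max\{\lambda_2(\Gr{G}),0\}$, then for all $f$,
\begin{equation}
\label{eq: mixing}
\langle f,\A f\rangle \leq \lambda\|f\|^2+\frac{d}{n}\Bigl(\sum_v f(v)\Bigr)^2.
\end{equation}
\item {\em IMS localization} (see \cite{CyconFKS87}). Let $\depth(v)$ be the distance of $v$ from a
given set of vertices, and let $\alpha_v=\frac{\pi}{2}\min\{\depth(v)/L,\,1\}$. The functions
$f_1=f\cos\alpha$ and $f_2=f\sin\alpha$ satisfy $\|f_1\|^2+\|f_2\|^2=\|f\|^2$ and
\begin{equation}
\label{eq: IMS}
\langle f_1,\A f_1\rangle+\langle f_2,\A f_2\rangle
=\sum_{u}\sum_{v \sim u} f(u)f(v)\cos(\alpha_u-\alpha_v),
\end{equation}
where $|\alpha_u-\alpha_v| \leq \frac{\pi}{2L}$ in every term.
\end{enumerate}

Two existence results are needed only for the tightness of the bounds.
\begin{enumerate}[(a)]
\item For every $d \geq 3$, $g$ and $\eta>0$, there are arbitrarily large $d$-regular graphs
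with girth greater than $g$ and $\lambda_2 \leq 2\sqrt{q}+\eta$. A random $d$-regular graph has
the first property with probability bounded away from zero \cite{Bollobas80}, and the second
with probability tending to one \cite{Friedman08}.
\item Every connected graph has a signing of its edges for which all eigenvalues of the signed
adjacency matrix are at most the spectral radius of the universal covering tree
\cite[Theorem~5.3]{MarcusSS15}. The spectrum of the associated 2-lift is the union of the
original and the signed spectra \cite[Lemma~3.1]{BiluL06}.
\end{enumerate}

\section{Theorems, Discussions and Examples}
\label{section: results}

\subsection{Bounds on the Lov\'{a}sz $\theta$-function of large regular graphs}
\label{subsection: bounds}

The main result is stated in terms of the function $\Phi_d$ in \eqref{eq: Phi}.

\begin{proposition}
\label{prop: main}
Let $d \geq 3$, $2\sqrt{d-1} \leq \lambda \leq d$, and $0<\varepsilon \leq 1$. Put
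\begin{equation}
\label{eq: n0}
n_0 \triangleq \exp\bigl(10^8\,\varepsilon^{-5}\,(\ln d)^3\bigr),
\end{equation}
and let $\Gr{G}$ be a $d$-regular graph of order $n$.
\begin{enumerate}[(a)]
\item If $\lambda_2(\Gr{G}) \leq \lambda$ and $n \geq n_0$, then
\begin{equation}
\label{eq: main}
\theta(\Gr{G}) \geq \frac{n}{(1+\varepsilon)\,\Phi_d(\lambda)},
\qquad
\theta(\CGr{G}) \leq (1+\varepsilon)\,\Phi_d(\lambda).
\end{equation}
\item If $\lambda_k(\Gr{G}) \leq \lambda$ for some $k \in \{2,\ldots,n\}$, then
\begin{equation}
\label{eq: robust}
\theta(\Gr{G}) \geq \frac{n-kn_0}{(1+\varepsilon)\,\Phi_d(\lambda)}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{subsection: proofs of bounds}.
\end{IEEEproof}

\begin{remark}
Some lower bound on $n$ is necessary in Item~(a), as $\Gr{K}_{d+1}$ shows. Moreover,
\eqref{eq: Sason} is attained by strongly regular graphs, so no bound can be strictly
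better for all orders. The threshold in \eqref{eq: n0} has not been optimized. The condition
$\lambda \geq 2\sqrt{d-1}$ costs nothing for fixed $d$ and $n \to \infty$, by the Alon--Boppana
bound \cite{Nilli91}. The two bounds in \cite[Proposition~1]{Sason23} that involve the smallest
eigenvalue are attained by all regular bipartite graphs with edges, however large, and they are
left unchanged here.
\end{remark}

\begin{example}
\label{example: comparison}
Applied to $\CGr{G}$, the result of Coutinho and Higino \cite[Theorem~3.2]{CoutinhoH26} reads
$\theta(\Gr{G}) \geq 1+r$. Here $r$ is the number of initial terms of the sequence
$1+\lambda_2(\Gr{G}), 1+\lambda_3(\Gr{G}), \ldots$ needed to reach the sum $n-d-1$, with the
last term counted fractionally. That bound holds for every $n$, but it does not imply
\eqref{eq: robust}.

To see this, let $\Gr{G}$ be the Cartesian product of $\Gr{K}_3$ and a $(d-2)$-regular graph of
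growing girth with $\lambda_2 \leq 2\sqrt{d-3}+o(1)$. Let first $n \to \infty$, and then
$d \to \infty$. Since $\lambda_4(\Gr{G}) \leq (2+o(1))\sqrt{d}$, inequality \eqref{eq: robust} gives
$\theta(\Gr{G}) \geq (1-o(1))\,n/\sqrt{d}$. By McKay's theorem \cite{McKay81}, the distribution of
the eigenvalues of $\Gr{G}$, divided by $\sqrt{d}$, tends to the semicircle law on $[-2,2]$.
Hence $r=(\frac12+o(1))\,n/\sqrt{d}$, which is half as large. Every vertex of $\Gr{G}$ lies in a
triangle, so the girth hypothesis of \cite{BanksKM19} also fails.
\end{example}

\subsection{Tightness of the bounds, and Ramanujan graphs}
\label{subsection: tightness}

Two constructions limit any further improvement. Both use known methods: a local modification
of an expander, in the spirit of \cite{Kahale95}, and the 2-lifts of \cite{MarcusSS15}.

\begin{proposition}
\label{prop: constructions}
Let $d \geq 3$.
\begin{enumerate}[(a)]
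\item For every $\lambda \in [2\sqrt{d-1},d)$, there are $d$-regular graphs $\Gr{G}_i$, with
orders tending to infinity, such that $\limsup_i \lambda_2(\Gr{G}_i) \leq \lambda$ and
$\theta(\CGr{G}_i) \geq \lfloor \zeta_d(\lambda) \rfloor+2$ for all $i$.
\item For every even $k$ with $4 \leq k \leq d/2$, there are $d$-regular graphs $\Gr{G}$ of
arbitrarily large order $n$ such that
\begin{equation}
\label{eq: lifts}
\theta(\Gr{G}) \leq \frac{n}{k}, \qquad
\lambda_2(\Gr{G}) \leq k-1+\mu+2\sqrt{\mu}, \qquad \text{where } \mu \triangleq \frac{d-k+1}{k-1}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{subsubsection: constructions}.
\end{IEEEproof}

Consider all sequences $\{\Gr{G}_i\}$ of $d$-regular graphs whose orders $n_i$ tend to infinity,
and for which $\limsup_i \lambda_2(\Gr{G}_i) \leq \lambda$. Taking the extrema over these sequences,
define
\[
U(d,\lambda) \triangleq \sup\, \limsup_{i \to \infty}\, \theta(\CGr{G}_i), \qquad
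V(d,\lambda) \triangleq \inf\, \liminf_{i \to \infty}\, \frac{\theta(\Gr{G}_i)}{n_i}.
\]
The bounds in \eqref{eq: Sason} give $U(d,\lambda) \leq 1+\lambda$ and
$V(d,\lambda) \geq 1/(1+\lambda)$.

\begin{corollary}
\label{cor: extremal}
\begin{enumerate}[(a)]
\item If $d \geq 3$ and $2\sqrt{d-1} \leq \lambda<d$, then
\begin{equation}
\label{eq: strict}
\frac{1}{V(d,\lambda)} \leq U(d,\lambda) \leq \Phi_d(\lambda)<1+\lambda,
\end{equation}
and
\begin{equation}
\label{eq: additive}
\zeta_d(\lambda)+1<U(d,\lambda) \leq \zeta_d(\lambda)+33.
\end{equation}
\item For every fixed $c>2$,
\begin{equation}
\label{eq: limit}
\lim_{d \to \infty} \sqrt{d}\; V\bigl(d,c\sqrt{d}\,\bigr)=\frac{2}{c+\sqrt{c^2-4}}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{subsubsection: corollary}.
\end{IEEEproof}

For comparison, \eqref{eq: Sason} bounds the limit in \eqref{eq: limit} from below by $1/c$.
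The ratio between the exact limit and $1/c$ tends to two as $c$ decreases to~2.

\begin{example}
For Ramanujan graphs, $\lambda=2\sqrt{d-1}$ and $\zeta=\sqrt{d-1}$. Every sequence of $d$-regular
Ramanujan graphs, with $d \geq 3$ fixed and orders tending to infinity, therefore satisfies
\[
\limsup_{i \to \infty}\, \theta(\CGr{G}_i) \leq
\min\Bigl\{\sqrt{d-1}+33, \; 1+\sqrt{2d-1+\sqrt{d-1}}\Bigr\}.
\]
Some bounds on $U(d,2\sqrt{d-1})$ are listed below.
\begin{center}
\begin{tabular}{l|cccc}
$d$ & $10$ & $101$ & $10^4+1$ & $10^6+1$ \\ \hline
Upper bound from \eqref{eq: Sason} & 7 & 21 & 201 & 2001 \\
Upper bound from Corollary~\ref{cor: extremal} & 5.70 & 15.53 & 133 & 1033 \\
Lower bound from Proposition~\ref{prop: constructions} & 5 & 12 & 102 & 1002
\end{tabular}
\end{center}
\end{example}

\begin{remark}
The optimality in \eqref{eq: additive} includes the endpoint $\lambda=2\sqrt{d-1}$, but no
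optimality is claimed there for $\theta(\Gr{G})$. In large Ramanujan graphs, almost all vertices
lie on no short cycle \cite{AbertGV16}, so the method of \cite{BanksKM19} becomes available for
$\theta(\Gr{G})$ once the other vertices are discarded. This is not possible for
$\theta(\CGr{G})$, which is sensitive to a single clique. It is left open whether the constant
33 in \eqref{eq: additive} can be replaced by~2; that would determine $U(d,\lambda)$ exactly
whenever $\zeta_d(\lambda)$ is an integer.
\end{remark}

\section{Proofs}
\label{section: proofs}

\subsection{Proofs for Section~\ref{subsection: bounds}}
\label{subsection: proofs of bounds}

By \eqref{eq: SDP}, a positive semidefinite matrix that equals $1$ on the diagonal and $-t<0$ on
the edges shows that $\theta(\CGr{G}) \leq 1+1/t$. We first construct such a matrix on a possibly
infinite graph whose whole spectrum is controlled. The result is then transferred to $\Gr{G}$ by
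a moment argument.

In Lemmas~\ref{lemma: resolvent}--\ref{lemma: positivity}, $\Gamma$ is a connected $d$-regular
graph, finite or infinite, with adjacency operator $\A$, and $z$ is a number such that
\begin{equation}
\label{eq: standing}
z>\sqrt{q}, \qquad \|\A\|<z+\frac{q}{z}.
\end{equation}

\subsubsection{Non-backtracking walks}

The first lemma records the classical generating function of non-backtracking walks.

\begin{lemma}
\label{lemma: resolvent}
For $0 \leq t \leq 1/z$, the series $\R(t) \triangleq \sum_{j \geq 0} t^j\A_j$ converges absolutely
in norm, and
\begin{equation}
\label{eq: R}
\R(t)=(1-t^2)\bigl((1+qt^2)\I-t\A\bigr)^{-1}.
\end{equation}
Furthermore,
\begin{equation}
\label{eq: R bounds}
\A\R(t)=\R(t)\A \leq \Bigl(\frac1t+qt\Bigr)\R(t) \;\; \text{if } t>0, \qquad
\|\R(t)\| \leq \frac{1}{(1-tz)^2} \;\; \text{if } t<\frac1z.
\end{equation}
\end{lemma}
\begin{IEEEproof}
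For $x$ in the spectrum of $\A$, write $1-tx+qt^2=(1-t\xi)(1-t\xi')$, where $\xi+\xi'=x$ and
$\xi\xi'=q$. By \eqref{eq: standing}, $|\xi|$ and $|\xi'|$ are bounded by a constant smaller than $z$.
The right side of \eqref{eq: R} is therefore analytic in a neighborhood of the disk $|t| \leq 1/z$,
and its Taylor coefficients are the $\A_j$ by \eqref{eq: recurrence}. The first bound in
\eqref{eq: R bounds} follows from \eqref{eq: R}, and the second from the factorization.
\end{IEEEproof}

Given a nonzero $\varphi \in \ell^2$ with $\varphi \geq 0$, put $y \triangleq \R(1/z)\varphi$. Then $y$
is positive, since $\Gamma$ is connected, and
\begin{equation}
\label{eq: y}
y \geq \varphi, \qquad \A y \leq \Bigl(z+\frac{q}{z}\Bigr)y \leq 2zy.
\end{equation}
For $a \sim v$, let
\[
g(a,v) \triangleq y(v)-\frac{y(a)}{z}.
\]
For a walk $\pi$ with last step $(a,v)$, put $g(\pi)=g(a,v)$. For a walk $\pi=(v)$ of length zero,
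put $g(\pi)=y(v)$.

\begin{lemma}
\label{lemma: flow}
Every non-backtracking walk $\pi$ satisfies $g(\pi) \geq 0$ and
\begin{equation}
\label{eq: flow}
\sum_{b \in \Next(\pi)} g(\pi b) \leq z\,g(\pi).
\end{equation}
If $|\pi|=0$, the factor $z$ can be replaced by $z-1/z$.
\end{lemma}
\begin{IEEEproof}
Let $a \sim v$. Let $x$ be the sum of $z^{-|\omega|}\varphi(\last(\omega))$ over the non-backtracking
walks $\omega$ from $v$ that do not begin with the step $(v,a)$. Define $x'$ in the same way, with
$a$ and $v$ exchanged. Then $y(v)=x+x'/z$ and $y(a)=x'+x/z$, so $g(a,v)=(1-z^{-2})x \geq 0$.

If the last step of $\pi$ is $(a,v)$, then by \eqref{eq: y} the sum in \eqref{eq: flow} is
\[
(\A y)(v)-y(a)-\frac{q}{z}\,y(v) \leq zy(v)-y(a)=z\,g(\pi).
\]
If $\pi=(v)$, the sum is $(\A y)(v)-dy(v)/z \leq (z-1/z)\,y(v)$.
\end{IEEEproof}

In any graph, let $\T$ be the matrix that agrees with $\A^2$ on the diagonal and on the edges, and
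vanishes elsewhere. It accounts for the second term in \eqref{eq: Phi}.

\begin{lemma}
\label{lemma: triangles}
In $\Gamma$, we have $\|\T\| \leq z^2+z+d$.
\end{lemma}
\begin{IEEEproof}
Fix $y$ as above and a vertex $v$. Let $\mathcal{P}$ be the set of ordered pairs $(u,w)$ of
adjacent neighbors of $v$. Then $(\T y)(v)-dy(v)=\sum_{(u,w) \in \mathcal{P}} y(w)$. The set
$\mathcal{P}$ is symmetric, and $(v,u,w)$ is non-backtracking for $(u,w) \in \mathcal{P}$.
Lemma~\ref{lemma: flow} therefore gives
\[
\Bigl(1-\frac1z\Bigr)\sum_{(u,w) \in \mathcal{P}} y(w)=\sum_{(u,w) \in \mathcal{P}} g(u,w)
\leq z\sum_{u \sim v} g(v,u) \leq (z^2-1)\,y(v).
\]
Hence $\T y \leq (d+z^2+z)\,y$, and the Schur test applies.
\end{IEEEproof}

\subsubsection{A positive definite sum over induced paths}

Set
\[
\tau \triangleq \frac{1}{3z}, \qquad \gamma \triangleq \frac{10z}{3}, \qquad
\rho \triangleq \frac{1}{z+32}, \qquad \beta \triangleq \frac{1}{z(z+6)},
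\]
and define
\begin{equation}
\label{eq: Q}
\Q \triangleq \sum_{j \geq 0}\tau^{j-1}\A_j, \qquad p(a,b) \triangleq \min\{1,\Q(a,b)\}.
\end{equation}
The function $p$ is symmetric, and $p(a,b)=1$ if $a=b$ or $a \sim b$. By \eqref{eq: R bounds}
and $q<z^2$,
\begin{equation}
\label{eq: Q bounds}
\Q\A \leq \gamma\,\Q, \qquad \R(\tau)(a,b) \leq \tfrac94 \quad \text{for all } a,b.
\end{equation}
Give a walk $\pi=(v_0,\ldots,v_j)$ the weight
\begin{equation}
\label{eq: c}
c(\pi) \triangleq \prod_{\substack{0 \leq i,k \leq j \\ k \geq i+2}}
\bigl(1-p(v_i,v_k)\bigr) \in [0,1],
\end{equation}
which vanishes unless $\pi$ is an induced path. For $0 \leq t \leq \rho$, let
\begin{equation}
\label{eq: X}
\X(t)(u,v) \triangleq \sum_{\pi \text{ from } u \text{ to } v} (-t)^{|\pi|}\,c(\pi).
\end{equation}
The terms of length $j$ are dominated entrywise by $t^j\A_j$. Hence $\X(t)$ is a bounded symmetric
operator that is norm-continuous in $t$. It equals $1$ on the diagonal and $-t$ on the edges.

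To invert $\X(t)$, we split walks at the first vertex that conflicts with the preceding segment.
This is a weighted form of the expansions behind the Goulden--Jackson cluster method
\cite{GouldenJ79} and Anick's chains \cite{Anick86}. The expansion allows some backtracking steps,
and the next lemma shows that their total effect is absorbed by passing from $z$ to $z+32$.

For a walk $\sigma=(a_0,\ldots,a_j)$ with $j \geq 1$, define
\[
s_\sigma(b) \triangleq \prod_{i=0}^{j-1}\bigl(1-p(a_i,b)\bigr), \qquad
D_\sigma(v) \triangleq \sum_{b \sim v}\bigl(1-s_\sigma(b)\bigr), \qquad
h(\sigma) \triangleq y(a_j)\bigl(1+\beta D_\sigma(a_j)\bigr).
\]
For a walk $\pi=(v_0,\ldots,v_k)$, put $s_\sigma[\pi] \triangleq \prod_{i=1}^{k} s_\sigma(v_i)$;
the first vertex is omitted. Since $D_\sigma \leq d<1/\beta$,
\begin{equation}
\label{eq: h}
y(\last(\sigma)) \leq h(\sigma) \leq 2y(\last(\sigma)).
\end{equation}

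\begin{lemma}
\label{lemma: contraction}
Let $\sigma$ be a walk of positive length that ends at $u$, and let $\eta=\frac{1}{2(z+6)}$. Then
\begin{equation}
\label{eq: contraction}
S \triangleq \sum_{\pi}\sum_{b \in \Next(\pi)} \rho^{|\pi|+1}\,s_\sigma[\pi]\,
\bigl(1-s_\sigma(b)\bigr)\,c(\pi b)\,h(\pi b) \leq (1-\eta)\,h(\sigma),
\end{equation}
where $\pi$ ranges over the non-backtracking walks from $u$, including the one of length zero.
\end{lemma}
\begin{IEEEproof}
Write $s=s_\sigma$ and $D=D_\sigma$. In all sums over $\pi$, let $v=\last(\pi)$. Put
\[
w(\pi)=\rho^{|\pi|}s[\pi], \qquad e(\pi,b)=\rho\,w(\pi)\bigl(1-s(b)\bigr),
\]
and
\[
W=\sum_\pi w(\pi)g(\pi), \qquad E=\sum_\pi\sum_{b \in \Next(\pi)} e(\pi,b)\,y(b).
\]
Both $W$ and $E$ are at most $(\R(\rho)y)(u)<\infty$. The walk of length zero shows that
$W \geq y(u)$.

{\em Step 1: pointwise bounds.}
For every walk $\sigma'=(a_0,\ldots,a_j)$ with $j \geq 1$ and every vertex $x$,
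\eqref{eq: Q bounds} gives
\begin{equation}
\label{eq: D}
D_{\sigma'}(x) \leq \sum_{i<j}(\Q\A)(a_i,x) \leq \gamma\sum_{i<j}\Q(a_i,x).
\end{equation}
We combine this with the inequality
\begin{equation}
\label{eq: elementary}
\Bigl(1+\sum_i p_i\Bigr)\prod_i(1-p_i) \leq 1, \qquad p_i \in [0,1],
\end{equation}
and with the fact that $\Q(a,x)=p(a,x)$ whenever $1-p(a,x) \neq 0$. Taking $\sigma'=\sigma$ gives
\begin{equation}
\label{eq: sD}
s(x)D(x) \leq \gamma\bigl(1-s(x)\bigr) \quad \text{for all } x.
\end{equation}
Next take $\sigma'=\pi b$ and $x=b$, so that $a_{j-1}=v$. We have
$c(\pi b) \leq \prod_{i \leq j-2}(1-p(a_i,b))$ and $\beta\gamma<1$. Applying
\eqref{eq: elementary} to the terms with $i \leq j-2$ in \eqref{eq: D} yields
\begin{equation}
\label{eq: ch}
c(\pi b)\,h(\pi b) \leq y(b)\bigl(1+\beta\gamma\,\Q(v,b)\bigr).
\end{equation}

{\em Step 2: a bound on $E$.}
Since $e(\pi,b)=\rho w(\pi)-w(\pi b)$ and $1-\rho z=32\rho$, Lemma~\ref{lemma: flow} gives
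\[
\sum_\pi\sum_{b \in \Next(\pi)} e(\pi,b)\,g(\pi b) \leq \rho zW-\bigl(W-y(u)\bigr)=y(u)-32\rho W.
\]
We also have
\[
\sum_\pi\sum_{b \in \Next(\pi)} e(\pi,b)\,y(v) \leq \rho\sum_\pi w(\pi)D(v)y(v)
\leq \rho\bigl(D(u)y(u)+\gamma E\bigr).
\]
In the last inequality, the walk of length zero contributes $D(u)y(u)$. Every other walk has the
form $\pi=\pi'v$, and $w(\pi)D(v) \leq \gamma\,e(\pi',v)$ by \eqref{eq: sD}. Now use
$y(b)=g(\pi b)+y(v)/z$ to combine these two estimates, and multiply by $1/\rho=z+32$. Since
$\gamma/z=\frac{10}{3}$, the result is
\begin{equation}
\label{eq: E}
\bigl(z+\tfrac{86}{3}\bigr)E \leq (z+32)\,y(u)-32W+\frac{D(u)y(u)}{z}.
\end{equation}

{\em Step 3: the term $\Q(v,b)$ in \eqref{eq: ch}.}
Fix $\pi$ and $b \in \Next(\pi)$. The entry $\Q(v,b)$ is the sum of the weights $\tau^{|\omega|-1}$
of the non-backtracking walks $\omega$ from $v$ to $b$, all of which have positive length. Call
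$\omega$ {\em admissible} if the concatenation $\pi\omega$ is non-backtracking.

An inadmissible walk begins with a step to the penultimate vertex $a$ of $\pi$. Deleting that
step shows that such walks have total weight at most $\R(\tau)(a,b) \leq \frac94$. For an
admissible walk with last step $(x,b)$, write $y(b)=g(\pi\omega)+y(x)/z$. The walks with a given
last step $(x,b)$ have total weight at most $\R(\tau)(v,x) \leq \frac94$, and
$\sum_{x \sim b} y(x)/z \leq 2y(b)$ by \eqref{eq: y}. Consequently,
\[
\Q(v,b)\,y(b) \leq \tfrac{27}{4}\,y(b)+
\sum_{\substack{\omega \text{ admissible} \\ \last(\omega)=b}} \tau^{|\omega|-1}g(\pi\omega).
\]
By repeated use of \eqref{eq: flow}, the last term, summed over all $b$, is at most
$\sum_{j \geq 1}\tau^{j-1}z^jg(\pi)=\frac32 z\,g(\pi)$. Since $e(\pi,b) \leq \rho w(\pi)$ and
$\rho z<1$, it follows that
\begin{equation}
\label{eq: last edge}
\sum_\pi\sum_{b \in \Next(\pi)} e(\pi,b)\,\Q(v,b)\,y(b) \leq \tfrac{27}{4}E+\tfrac32W.
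\end{equation}

{\em Step 4: conclusion.}
As $(z+6)\beta\gamma=\frac{10}{3}$, we obtain
\begin{align}
\label{eq: S1}
(z+6)S &\leq \bigl(z+\tfrac{57}{2}\bigr)E+5W \\
\label{eq: S2}
&\leq (z+32)\,y(u)-27W+\frac{D(u)y(u)}{z} \\
\label{eq: S3}
&\leq (z+6)\,h(\sigma)-y(u),
\end{align}
where \eqref{eq: S1} follows from \eqref{eq: ch} and \eqref{eq: last edge};
\eqref{eq: S2} follows from \eqref{eq: E} and $\frac{57}{2}<\frac{86}{3}$; and
\eqref{eq: S3} follows from $W \geq y(u)$ and the definition of $h$. Finally,
$y(u) \geq \frac12h(\sigma)$ by \eqref{eq: h}, which gives \eqref{eq: contraction}.
\end{IEEEproof}

\begin{lemma}
\label{lemma: positivity}
$\X(t) \succeq 0$ for all $t \in [0,\rho]$.
\end{lemma}
\begin{IEEEproof}
Fix $t$ and a nonzero $f \in \ell^2$, and write $\X=\X(t)$. For a walk $\sigma$ of positive length
that ends at $u$, let
\[
F(\sigma) \triangleq \sum_{\omega \text{ from } u}(-t)^{|\omega|}\,c(\omega)\,s_\sigma[\omega]\,
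f(\last(\omega)).
\]
This series, and its rearrangement below, are dominated by $(\R(1/z)|f|)(u)$. By \eqref{eq: c},
the concatenation of $\sigma$ and $\omega$ satisfies
\begin{equation}
\label{eq: concatenation}
c(\sigma\omega)=c(\sigma)\,c(\omega)\,s_\sigma[\omega].
\end{equation}
Splitting off the first step in \eqref{eq: X} therefore gives
\begin{equation}
\label{eq: first step}
(\X f)(v)=f(v)-t\sum_{x \sim v}F\bigl((v,x)\bigr) \quad \text{for all } v.
\end{equation}
For $\omega=(v_0,\ldots,v_k)$, there is the telescoping identity
\[
1-s_\sigma[\omega]=\sum_{j=1}^{k}s_\sigma[(v_0,\ldots,v_{j-1})]\,\bigl(1-s_\sigma(v_j)\bigr).
\]
Insert it into $(\X f)(u)-F(\sigma)$, split $\omega$ at $v_j$, and apply \eqref{eq: concatenation}
to the two parts. This gives
\begin{equation}
\label{eq: renewal}
(\X f)(u)-F(\sigma)=\sum_\pi\sum_{b \in \Next(\pi)}(-t)^{|\pi|+1}\,s_\sigma[\pi]\,
\bigl(1-s_\sigma(b)\bigr)\,c(\pi b)\,F(\pi b),
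\end{equation}
with $\pi$ as in Lemma~\ref{lemma: contraction}; all other walks have weight $c=0$.

Let $\xi>0$, and define $y$ and $h$ from $\varphi=|\X f|+\xi|f|$. Then
$|F(\sigma)| \leq y(u)/\xi \leq h(\sigma)/\xi$, so
$C \triangleq \sup_\sigma |F(\sigma)|/h(\sigma)$ is finite. Also
$|(\X f)(u)| \leq y(u) \leq h(\sigma)$. By \eqref{eq: renewal} and Lemma~\ref{lemma: contraction},
$C \leq 1+(1-\eta)C$, that is, $C \leq 1/\eta$. Combining \eqref{eq: first step}, \eqref{eq: h} and
\eqref{eq: y} gives
\[
|f| \leq y+\frac{2\rho}{\eta}\,\A y \leq \Bigl(1+\frac{4}{\eta}\Bigr)y.
\]
Taking norms and letting $\xi \to 0$, we get
$\|f\| \leq (1+4/\eta)\,\|\R(1/z)\|\,\|\X f\|$. Thus $0$ is not in the spectrum of the
self-adjoint operator $\X(t)$, for any $t \in [0,\rho]$.

We finish by a continuity argument, as in \cite[Lemma~1]{BanksT19}. The least point of the
spectrum of $\X(t)$ is continuous in $t$, equals $1$ at $t=0$, and never vanishes. It is
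therefore positive on $[0,\rho]$.
\end{IEEEproof}

\subsubsection{Proof of Proposition~\ref{prop: main}}

Let $\zeta=\zeta_d(\lambda)$, and set
\[
\delta=\frac{\varepsilon}{10}, \quad \ell=\ln(d+1), \quad
r=\Bigl\lceil\frac{10\ell}{\delta^2}\Bigr\rceil, \quad
m=\Bigl\lceil\frac{\ell}{\delta^3}\Bigr\rceil, \quad L=3mr, \quad z=e^{3/L}\zeta.
\]
Let $\tau$ and $\rho$ be defined from this $z$ as before, and put $t=(1-\delta)\rho$. Note that
$\sqrt{q}<z \leq 2d$. Since $r \leq 11\ell/\delta^2$, $m \leq 2\ell/\delta^3$ and
$\ell^2 \leq 2(\ln d)^2$, we have
\begin{equation}
\label{eq: size}
d^{5L} \leq n_0.
\end{equation}
Write $\zeta=\sqrt{q}\,e^{x}$ with $x \geq 0$, so that $\lambda=2\sqrt{q}\cosh x$. Then
\begin{equation}
\label{eq: margin}
z+\frac{q}{z}=2\sqrt{q}\cosh\Bigl(x+\frac3L\Bigr) \geq \lambda\Bigl(1+\frac{9}{2L^2}\Bigr)
>\frac{\lambda(1+L^{-2})}{\cos\frac{\pi}{2L}}.
\end{equation}

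Call a vertex $o$ of $\Gr{G}$ {\em good} if the spectral radius of $\Gr{G}[\mathcal{B}(o,2L)]$ is at
most $\lambda(1+L^{-2})$. Let $\mathcal{U}$ be the set of good vertices. Steps~1--3 show that if
$\mathcal{U}$ is nonempty, then
\begin{equation}
\label{eq: good}
\theta\bigl(\overline{\Gr{G}[\mathcal{U}]}\bigr) \leq (1+\varepsilon)\,\Phi_d(\lambda).
\end{equation}

{\em Step 1: a local model.}
Let $o$ be good, and let $\mathcal{B}=\mathcal{B}(o,L)$. Construct $\Gamma_o$ from
$\Gr{G}[\mathcal{B}]$ as follows. For every edge $\{v,v'\}$ of $\Gr{G}$ with $v \in \mathcal{B}$ and
$v' \notin \mathcal{B}$, join $v$ to the root of a new infinite tree in which every vertex has $q$
children. The graph $\Gamma_o$ is connected and $d$-regular. The identity on $\mathcal{B}$ extends
to a covering map $\psi$ from $\Gamma_o$ onto the component of $o$ in $\Gr{G}$.

We claim that $\Gamma_o$ satisfies \eqref{eq: standing}. Let $f \geq 0$ be finitely supported on
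$\Gamma_o$, and apply \eqref{eq: IMS} with depth measured from $\mathcal{B}$. This gives
\[
\cos\Bigl(\frac{\pi}{2L}\Bigr)\langle f,\A f\rangle
\leq \langle f_1,\A f_1\rangle+\langle f_2,\A f_2\rangle.
\]
The function $f_2$ is supported on a forest, so
$\langle f_2,\A f_2\rangle \leq 2\sqrt{q}\,\|f_2\|^2 \leq \lambda\|f_2\|^2$. On $\Gr{G}$, define
$\tilde f(v)=\bigl(\sum_{x \in \psi^{-1}(v)} f_1(x)^2\bigr)^{1/2}$. This function is supported on
$\mathcal{B}(o,2L)$, and $\|\tilde f\|=\|f_1\|$. The edges of $\Gamma_o$ above a given edge of
$\Gr{G}$ form a matching, so the Cauchy--Schwarz inequality gives
\[
\langle f_1,\A f_1\rangle \leq \langle \tilde f,\A(\Gr{G})\tilde f\rangle
\leq \lambda(1+L^{-2})\|f_1\|^2.
\]
Hence $\|\A(\Gamma_o)\| \leq \lambda(1+L^{-2})/\cos\frac{\pi}{2L}$, and the claim follows from
\eqref{eq: margin}.

{\em Step 2: truncation.}
In any $d$-regular graph, let $\Q_r=\sum_{j=0}^{r}\tau^{j-1}\A_j$. Define $p_r$ and $c_r$ from $\Q_r$
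as in \eqref{eq: Q} and \eqref{eq: c}. Let $\X_r(u,v)$ be the sum of $(-t)^{|\omega|}c_r(\omega)$ over
the walks $\omega$ from $u$ to $v$ of length at most $r$. The matrix $\X_r$ is symmetric, and it
equals $1$ on the diagonal and $-t$ on the edges.

In $\Gamma_o$, \eqref{eq: R bounds} gives $\|\X_r\| \leq \|\R(t)\| \leq \delta^{-2}$. Furthermore,
$0 \leq \Q-\Q_r \leq \tau^{-1}2^{-r}\R(2\tau)$, whose entries are at most $27z\,2^{-r}$. For a walk of
length at most $r$, the product in \eqref{eq: c} has at most $\binom{r}{2}$ factors, so
$|c-c_r| \leq 14r^2z\,2^{-r}$. Both weights vanish on walks that backtrack. Treating the walks of
length at most $r$ and the longer walks separately gives
\[
\|\X(t)-\X_r\| \leq 14r^2z\,2^{-r}\,\|\R(t)\|+(1-\delta)^r\,\|\R(\rho)\|.
\]
Since $r \geq 1000\,\ell$ and $r \geq \delta^{-2}$, the first term is at most
$28r^3e^{r/1000}2^{-r} \leq 1/r \leq \delta/2$. Since $\|\R(\rho)\| \leq (1+z/32)^2 \leq e^{2\ell}$,
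the second term is at most $e^{2\ell-10\ell/\delta} \leq \delta/2$. By Lemma~\ref{lemma: positivity},
it follows that $-\delta\I \preceq \X_r \preceq \delta^{-2}\I$. Thus, in $\Gamma_o$,
\begin{equation}
\label{eq: truncated}
\|\delta^{-2}\I-\X_r\| \leq \delta^{-2}+\delta.
\end{equation}

{\em Step 3: transfer to $\Gr{G}$.}
Let $\Z$ be optimal in \eqref{eq: SDP} for the graph $\Gr{G}[\mathcal{U}]$, and extend it by zeros
to all vertices of $\Gr{G}$. In this step, matrices refer to $\Gr{G}$ unless stated otherwise. Put
\[
\kappa \triangleq \tr(\Z\A)=\theta\bigl(\overline{\Gr{G}[\mathcal{U}]}\bigr)-1.
\]
Each row of $\Z$ has at most $d+1$ nonzero entries, and
$|\Z(u,v)| \leq \frac12\bigl(\Z(u,u)+\Z(v,v)\bigr)$. Hence $\sum_{u,v}|\Z(u,v)| \leq d+1$.

Let $\M$ be either $\T$ or $\delta^{-2}\I-\X_r$. Let $\nu$ be, respectively, $z^2+z+d$ or
$\delta^{-2}+\delta$. Row $u$ of $\M$ is supported on $\mathcal{B}(u,r)$, and it is determined by
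the walks of length at most $2r$ from $u$. If $o$ is good, then the walks of length at most $L$
from $o$ are the same in $\Gr{G}$ and in $\Gamma_o$. As $L \geq 2mr+2r$, row $o$ of $\M^{2m}$ is
the same in both graphs. By Lemma~\ref{lemma: triangles} and \eqref{eq: truncated}, the entries
of that row are at most $\nu^{2m}$ in absolute value. Since $\Z \succeq 0$ has trace one, Jensen's
inequality gives
\[
\bigl(\tr(\Z\M)\bigr)^{2m} \leq \tr(\Z\M^{2m}) \leq (d+1)\,\nu^{2m}.
\]
By the choice of $m$,
\begin{equation}
\label{eq: transfer}
\tr(\Z\M) \leq e^{\delta^3/2}\,\nu \leq (1+\delta^3)\,\nu.
\end{equation}

The matrix $\Z$ is supported on the diagonal and the edges, so $\tr(\Z\X_r)=1-t\kappa$. For
$\M=\delta^{-2}\I-\X_r$, inequality \eqref{eq: transfer} gives
$\delta^{-2}-1+t\kappa \leq \delta^{-2}+3\delta$. Since $3/L \leq \delta \leq \frac{1}{10}$,
\[
\kappa \leq \frac{1+3\delta}{1-\delta}\,(z+32) \leq e^{6\delta}(\zeta+32)
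\leq (1+\varepsilon)(\zeta+32).
\]
For the same reason, $\tr(\Z\A^2)=\tr(\Z\T)$. Jensen's inequality and \eqref{eq: transfer}, with
$\M=\T$, give
\[
\kappa^2 \leq \tr(\Z\A^2) \leq (1+\delta^3)(z^2+z+d) \leq (1+\varepsilon)^2(\zeta^2+\zeta+d).
\]
These two bounds prove \eqref{eq: good}.

{\em Proof of Item~(a).}
By \eqref{eq: mixing}, the Cauchy--Schwarz inequality and \eqref{eq: size}, the spectral radius of
every $\Gr{G}[\mathcal{B}(o,2L)]$ is at most
\[
\lambda+\frac{d^{2L+2}}{n} \leq \lambda+d^{2-3L} \leq \lambda(1+L^{-2}).
\]
All vertices are therefore good, and \eqref{eq: good} is the second inequality in
\eqref{eq: main}. The first follows from \eqref{eq: product}.

{\em Proof of Item~(b).}
Choose a maximal set of vertices that are not good and have pairwise distances greater than
$4L+1$. Their balls of radius $2L$ are disjoint, no edge joins two of these balls, and each has
spectral radius greater than $\lambda$. By eigenvalue interlacing and
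$\lambda_k(\Gr{G}) \leq \lambda$, fewer than $k$ vertices are chosen. By maximality, at most
$kd^{4L+2} \leq kn_0$ vertices are not good. If $n \leq kn_0$, then \eqref{eq: robust} is trivial.
Otherwise, \eqref{eq: product} and \eqref{eq: good} give
\[
\theta(\Gr{G}) \geq \theta(\Gr{G}[\mathcal{U}])
\geq \frac{|\mathcal{U}|}{\theta\bigl(\overline{\Gr{G}[\mathcal{U}]}\bigr)}
\geq \frac{n-kn_0}{(1+\varepsilon)\,\Phi_d(\lambda)}.
\]

\subsection{Proofs for Section~\ref{subsection: tightness}}

\subsubsection{Proof of Proposition~\ref{prop: constructions}}
\label{subsubsection: constructions}

{\em Proof of Item~(a).}
Let $\zeta=\zeta_d(\lambda)$, $k=\lfloor\zeta\rfloor+2$ and $a=d-k+1$. Since $\zeta<q$, we have
$a \geq 1$. Fix an integer $L \geq 2$. Take a $d$-regular graph $\Gr{H}$ of large order $n$, with
girth greater than $2L+4$ and $\lambda_2(\Gr{H}) \leq \lambda+1/L$. Delete $ka$ edges whose pairwise
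distances exceed $2L+4$. Add two disjoint copies of $\Gr{K}_k$, and join each new vertex to $a$
endpoints of the deleted edges, using every endpoint once. The resulting graph $\Gr{G}$ is
$d$-regular, and $\theta(\CGr{G}) \geq k$.

Measure depth from the two cliques. The vertices of depth at most $L$ induce two cliques with
trees attached. On this subgraph, $y=\zeta^{-\depth}$ satisfies $\A y \leq \lambda y$. At positive
depth this holds because $\zeta+q/\zeta=\lambda$. At a clique vertex it holds because
\[
\lambda-\Bigl(k-1+\frac{a}{\zeta}\Bigr)=\frac{(\zeta-1)(\zeta-k+2)}{\zeta} \geq 0.
\]
By the Schur test, the subgraph has spectral radius at most $\lambda$.

Let $f$ be a unit vector with $\sum_v f(v)=0$. By \eqref{eq: IMS},
\[
\langle f,\A f\rangle \leq \lambda\|f_1\|^2+\langle f_2,\A f_2\rangle+\frac{2d}{L^2}.
\]
The function $f_2$ is supported on the vertices of $\Gr{H}$. Restoring the deleted edges changes its
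quadratic form by at most $\sin^2\frac{\pi}{2L} \leq 3/L^2$. Moreover, $f-f_2$ is supported at depth
less than $L$ and has norm at most one, so $\bigl(\sum_v f_2(v)\bigr)^2 \leq 2kd^{L}$. Applying
\eqref{eq: mixing} in $\Gr{H}$ gives
\[
\lambda_2(\Gr{G}) \leq \lambda+\frac1L+\frac{2d+3}{L^2}+\frac{2kd^{L+1}}{n}.
\]
The required sequence is obtained by letting $L \to \infty$, with $n$ growing sufficiently fast.

{\em Proof of Item~(b).}
Let $a=d-k+1$ and $\Lambda=k-1+\mu+2\sqrt{\mu}$. We first construct a small graph with the required
properties. Put $m=\lceil(d+1)/k\rceil \geq 3$ and $b=mk-1-d \in \{0,\ldots,k-1\}$. On
$\mathbb{Z}_m \times \mathbb{Z}_k$, join $(i,x)$ to $(i+1,x+j)$ for
$1 \leq j \leq \lfloor b/2 \rfloor$. If $b$ is odd, also join $(i,x)$ to $(i+1,x+k/2)$ for
$0 \leq x<k/2$. This graph is $b$-regular. Its complement $\Gr{G}_0$ is $d$-regular, is partitioned
into the cliques $\{i\} \times \mathbb{Z}_k$, and satisfies
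$\lambda_2(\Gr{G}_0) \leq b-1 \leq \Lambda$.

Call the vertices of $\Gr{G}_0$ {\em points}, and call these cliques and the remaining edges
{\em blocks}. The bipartite incidence graph has no 4-cycle, and each point lies in one block of size
$k$ and in $a$ blocks of size two. These properties are preserved by 2-lifts. For any iterated
2-lift, join two points if they share a block. The resulting graph $\Gr{G}$ is simple, $d$-regular,
and partitioned into cliques of size $k$, so $\theta(\Gr{G}) \leq n/k$. Its point--block incidence
matrix $\B$ satisfies
\begin{equation}
\label{eq: incidence}
\B\B^{\mathrm{T}}=\A+(a+1)\I.
\end{equation}

All components of these incidence graphs have the same universal covering tree, for which
\eqref{eq: incidence} also holds. Root that tree at a point. Define a positive function $y$ on its
points by starting with $1$ at the root, and multiplying by $x_1$ or $x_2$ on passing away from the
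root through a block of size $k$ or two, respectively, where
\[
x_1=\frac{1}{1+\sqrt{\mu}}, \qquad x_2=\frac{1}{(k-1)(1-x_1)}.
\]
Then $ax_2=\mu+\sqrt{\mu}$. At a point entered through a block of size $k$, the ratio $\A y/y$ is
\[
\frac{1}{x_1}+k-2+ax_2=\Lambda.
\]
At every other point, it is at most
\[
\frac{1}{x_2}+(k-1)x_1+ax_2=k-1+\mu+\sqrt{\mu} \leq \Lambda.
\]
By the Schur test and \eqref{eq: incidence}, the tree has spectral radius at most
$\sqrt{\Lambda+a+1}$.

Apply \cite[Theorem~5.3]{MarcusSS15} to each component of the current incidence graph. Since that
graph is bipartite, we obtain a signed incidence matrix $\B_s$ with $\|\B_s\|^2 \leq \Lambda+a+1$.
In the associated 2-lift, the new eigenvalues of the graph on the points are those of
$\B_s\B_s^{\mathrm{T}}-(a+1)\I$, and they are at most $\Lambda$. Repeating this step, starting from
$\Gr{G}_0$, proves \eqref{eq: lifts} for arbitrarily large $n$.

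\subsubsection{Proof of Corollary~\ref{cor: extremal}}
\label{subsubsection: corollary}

{\em Proof of Item~(a).}
The first inequality in \eqref{eq: strict} follows from \eqref{eq: product}. For the second, apply
Proposition~\ref{prop: main}(a) with any $\lambda' \in (\lambda,d]$, and let $\varepsilon \to 0$ and
$\lambda' \to \lambda$; the function $\Phi_d$ is continuous. For the third, $\lambda<d$ implies
$\zeta<q$, and hence
\[
\lambda^2-(\zeta^2+\zeta+d)=(q-\zeta)+\frac{q^2-\zeta^2}{\zeta^2}>0.
\]
The upper bound in \eqref{eq: additive} now follows from \eqref{eq: Phi}, and the lower bound from
Proposition~\ref{prop: constructions}(a).

{\em Proof of Item~(b).}
Let $x_0=\frac12\bigl(c+\sqrt{c^2-4}\,\bigr)>1$. Since $\zeta_d(c\sqrt{d})=(x_0+o(1))\sqrt{d}$,
Item~(a) shows that the lower limit in \eqref{eq: limit} is at least $1/x_0$. Conversely, fix
$x \in (1,x_0)$, and let $k=2\lfloor x\sqrt{d}/2 \rfloor$. For large $d$, we have
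$4 \leq k \leq d/2$, and the eigenvalue bound in \eqref{eq: lifts} is
$(x+1/x+o(1))\sqrt{d}<c\sqrt{d}$. Hence $V(d,c\sqrt{d}) \leq 1/k$, and the upper limit is at most
$1/x$. Letting $x \to x_0$ completes the proof.

\end{document}
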